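\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\newenvironment{pf}{\noindent{\bf Proof.}\enspace}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\textbf{\textit{Step #1:}}}
\def\1{\mathbf{1}}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\dd{\,{\rm d}}

\begin{document}

\title{On the martingale transformation for perturbed dynamical systems using nonlinear estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which estimators the residual of a diffusion with small noise can be transformed into a Wiener process, the transformation and its inverse being nonanticipating. We construct such a transformation, for a parameter of any dimension, for all estimators with a smooth nondegenerate limit and for the minimum distance estimators in $L^q$, $3/2<q<\infty$. For the minimum distance estimator in the uniform norm we prove that none exists, linear or not. The positive results rest on a general theorem: a process whose density with respect to Wiener measure has bounded variation is generated by its innovations.
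\end{abstract}

\section{Introduction}

We study goodness-of-fit testing of a parametric hypothesis on the trend of a diffusion process with small noise. Our question is which estimators of the parameter admit a martingale transformation.

Recall how the question arises. For i.i.d.\ observations, the empirical process with an estimated parameter converges to a Brownian bridge minus a term due to the estimator, so that its limit law depends on the model \cite{Dar}. For this model, and for diffusions with small noise, the limit can be written as
\begin{equation}\label{U}
U_t=W_t-\zeta\cdot H_t,\qquad H_t=\int_0^t h(s)\dd s,\qquad 0\le t\le 1 .
\end{equation}
Here $W$ is a Wiener process, $h\in L^2([0,1],\RR^d)$ is the score, and $\zeta$ is the limit of the normalized estimation error. (For the bridge, one adjoins $W_1$ to $\zeta$ and the constant $1$ to $h$.) The vector $\zeta$ depends on the whole path of $W$.

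For the maximum likelihood estimator (MLE), Khmaladze \cite{Kh81} found the innovation process of $U$. This is a Wiener process
\begin{equation}\label{L}
w_t=L[U](t)=U_t-\int_0^t b_s(U)\dd s
\end{equation}
which generates the same filtration as $U$. Tests based on $w$ are asymptotically distribution free (ADF), and on every interval $[0,t]$ the process $w$ carries exactly the information in the residuals. For diffusion processes this approach was developed in \cite{KK,Kut15}.

Ben Abdeddaiem \cite{BA} pointed out that the extension to other estimators had often been asserted but not carried out. The paper \cite{BA} obtains \eqref{L} for $d=1$ and $\zeta=\int g\dd W$, under a positivity condition, by solving a Fredholm equation. This covers the minimum distance estimator (MDE) in $L^2$. The method needs a Gaussian $U$, whereas for other norms the limit $\zeta$ of the MDE is in general a nonlinear functional of $W$ \cite{Pol,Kut94}. ADF tests as such are available for these estimators, because Khmaladze's operator can be written so that it annihilates $H$. In that form, however, it uses the future residuals through $\int_t^1h\dd U$. The unitary transformations of \cite{Kh16,CKL} also use the whole path. To our knowledge, the existence of an innovation process for nonlinear estimators has not been settled.

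We show that the answer depends on the estimator.
\begin{itemize}
\item The transformation \eqref{L} exists for every smooth nondegenerate $\zeta$, and for the MDE in $L^q$ with $3/2<q<\infty$ (Theorem \ref{T2}). The dimension $d$ is arbitrary. The corresponding ADF test is given in Theorem \ref{T3}.
\item For the MDE in the uniform norm, \emph{no} Wiener process generates the filtration of $U$ (Theorem \ref{T4}). This holds in every regular one-parameter model, and in any dimension under a condition of general position.
\end{itemize}
Thus the assertion about other estimators is false for the Kolmogorov distance.

The main difficulty in the positive result is to recover $U$ from $w$. This is an instance of the innovations problem of Frost and Kailath. By Tsirelson's example \cite{Ts}, equivalence to Wiener measure is not sufficient. Positive answers are known, in particular, for Gaussian processes \cite{Hi}, for signals of finite mean energy independent of the noise \cite{AM}, for classes of partially observed diffusions \cite{Kr,HL}, and for log-concave densities \cite{FUZ}. \"Ust\"unel and Zakai \cite{UZ} treat drifts which are continuously differentiable along the Cameron--Martin space, or whose Malliavin derivative satisfies an exponential moment condition. An entropy identity equivalent to the property is given in \cite{Us}. We prove in Theorem \ref{T1} that it suffices for the density to have bounded variation. No independence, Markov structure, positivity or higher integrability is required.

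Our program is the following. In Sections 2 and 3 we obtain the limit \eqref{U}. Section 4 contains the general innovation theorem. In Section 5 we verify its hypothesis by an integration by parts in which a perturbation of the past is compensated in the future, so that the estimator does not move. Section 6 gives the test and Section 7 the negative result.

The exponents $1\le q\le 3/2$ are not settled here. Also, the test involves an approximation whose order must grow slowly, and we give no rate for it.

\section{Minimum distance estimators}

Under the hypothesis ${\cal H}_0$ the observations satisfy
$$
{\rm d}X_t=S(\vartheta,X_t)\dd t+\varepsilon\dd W_t,\qquad X_0=x_0,\quad 0\le t\le1,
$$
where $\vartheta$ belongs to a bounded open set $\Theta\subset\RR^d$ and $\varepsilon\to0$. Let $x_t=x_t(\vartheta)$ be the solution for $\varepsilon=0$. A dot over a letter denotes the gradient in $\vartheta$, and $S'=\partial S/\partial x$. We write $\|\cdot\|_q$ for the norm of $L^q[0,1]$ and $\|\cdot\|$ for the uniform norm. The model is always assumed to satisfy the following condition.

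\medskip
${\cal R}$. {\it The function $S$ is twice continuously differentiable near $\bar\Theta\times\RR$ and $S'$ is bounded. The map $\vartheta\mapsto x(\vartheta)$ is one-to-one on $\bar\Theta$. For all $\vartheta\in\Theta$ and $t<1$, the components of $\dot x(\vartheta)$ are linearly independent on $[t,1]$.}
\medskip

The MDE $\vartheta^*_\varepsilon$ is a measurable minimizer of $\|X-x(\vartheta)\|_q$ over $\bar\Theta$. Put
$$
h(t)=\dot S(\vartheta,x_t),\qquad \Phi_t=\exp\int_0^tS'(\vartheta,x_s)\dd s,\qquad A[u](t)=\Phi_t\int_0^t\Phi_s^{-1}\dd u_s .
$$
For a continuous path $u$ with $u_0=0$, the function $y=A[u]$ solves $y_t=u_t+\int_0^tS'(\vartheta,x_s)y_s\dd s$. In particular $\dot x=A[H]$. Define
\begin{equation}\label{zeta}
\zeta=\arg\min_{c\in\RR^d}\big\|A[W]-c\cdot\dot x\big\|_q .
\end{equation}
For $1<q<\infty$ the minimizer is unique by strict convexity. It satisfies $|\zeta|\le C\|W\|$ locally uniformly in $\vartheta$, and hence it is continuous in $(\vartheta,W)$. It is also equivariant: $\zeta(W+c\cdot H)=\zeta(W)+c$. For $q=\infty$ we let $\zeta$ be any measurable minimizer.

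\section{Basic statistic}

We use the residual process
$$
U_\varepsilon(t)=\frac1\varepsilon\Big(X_t-x_0-\int_0^tS(\vartheta^*_\varepsilon,X_s)\dd s\Big).
$$
The next statement is standard, cf.\ \cite[Chapter 7]{Kut94}. We regard $X$ as a function of $(\varepsilon,\vartheta,W)$.

\begin{Lem}\label{L1}
Let $1<q<\infty$. Then $\varepsilon^{-1}(\vartheta^*_\varepsilon-\vartheta)\to\zeta$ and $\|U_\varepsilon-U\|\to0$, uniformly for $(\vartheta,W)$ in compact sets, where $U$ is given by \eqref{U}.
\end{Lem}

\begin{pf}
Gronwall's lemma and Taylor's formula give, in the uniform norm,
$$
X=x(\vartheta)+\varepsilon A[W]+O(\varepsilon^2),\qquad x(\vartheta+\varepsilon c)=x(\vartheta)+\varepsilon c\cdot\dot x+O(\varepsilon^2)
$$
for bounded $c$. By ${\cal R}$, $|\vartheta'-\vartheta|\le C\|x(\vartheta')-x(\vartheta)\|_q$ for $\vartheta'\in\bar\Theta$ and $\vartheta$ in a compact subset of $\Theta$. So $\varepsilon^{-1}(\vartheta^*_\varepsilon-\vartheta)$ is bounded. Along any sequence on which $\varepsilon\to0$ and $(\vartheta,W)$ converges, its limit points solve \eqref{zeta}. This proves the first assertion. The second follows from
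$U_\varepsilon(t)=W_t-\varepsilon^{-1}\int_0^t[S(\vartheta^*_\varepsilon,X_s)-S(\vartheta,X_s)]\dd s$.
\end{pf}

For $q=\infty$ the same argument gives $U_\varepsilon\to U$ at every path for which \eqref{zeta} has a unique solution. Below, all filtrations are completed and made right-continuous.

\section{Innovations}

Fix $T>0$ and let $\gamma$ be the Wiener measure on continuous paths $u$ on $[0,T]$ with $u_0=0$. Let $(e_j)$ be the Haar basis of $L^2[0,T]$. The coordinates $\xi_j(u)=\int_0^Te_j\dd u$ are defined for every path and determine it. Under $\gamma$ they are independent standard normal variables.

A cylindrical function is a smooth function of finitely many $\xi_j$, bounded together with its derivatives. We denote by $|\nabla f|$ the Euclidean norm of its gradient. The variation of $\rho\in L^1(\gamma)$ is (cf.\ \cite{FH})
$$
V(\rho)=\inf\Big\{\liminf_{k\to\infty}\int|\nabla f_k|\dd\gamma\;:\ f_k\ \mbox{cylindrical},\ f_k\to\rho\ \mbox{in }L^1(\gamma)\Big\}.
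$$
It is lower semicontinuous on $L^1(\gamma)$.

Let $\mu=\rho\gamma$ be a probability measure and let $\rho_t$ be the continuous density martingale. By It\^o's representation theorem and Girsanov's theorem (see \cite[Theorem 2]{Le}), there is a predictable functional $b$ with the following properties under $\mu$. Almost surely $\int_0^Tb_t^2\dd t<\infty$. The process $w_t=u_t-\int_0^tb_s(u)\dd s$ is a Wiener process in the filtration of $u$, and
\begin{equation}\label{log}
\ln\rho_t=\int_0^tb_s\dd w_s+\frac12\int_0^tb_s^2\dd s .
\end{equation}
Finally, F\"ollmer's formula $\Ex_\mu\int_0^Tb_t^2\dd t=2\int\rho\ln\rho\dd\gamma$ holds.

\begin{theorem}\label{T1}
If $V(\rho)<\infty$, then $u$ and $w$ generate the same filtration under $\mu$.
\end{theorem}

The idea is as follows. If two paths with the same innovation separate to a Cameron--Martin distance $r$, their log-likelihoods differ by an amount of order $r$. But the separation takes place in a short time, and we show that the density then changes only by $o(r)$. Comparing nearby paths by Ornstein--Uhlenbeck smoothing is in the spirit of \cite{ABT}. Smoothing anisotropically in order to reach bounded variation is an idea from the theory of transport equations \cite{Am}.

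\medskip
\begin{pf}
We proceed in four steps.

\step{1} Let $Y$ and $\tilde Y$ be conditionally independent given $w$, each with the conditional law of $u$ given $w$. By the lemma of Yamada and Watanabe \cite[Chapter IV, \S1]{IW}, $w$ is a Wiener process in the joint filtration, and the conditional law of $u|_{[0,t]}$ depends only on $w|_{[0,t]}$. It therefore suffices to prove that $Y=\tilde Y$ a.s. Put
$$
R_t^2=\int_0^t\big(b_s(Y)-b_s(\tilde Y)\big)^2\dd s,\qquad E=\{R_T>0\}.
$$
Since $Y_t-\tilde Y_t=\int_0^t(b_s(Y)-b_s(\tilde Y))\dd s$, we have to show that $\Pb(E)=0$.

Let $\sigma=\sup\{t:R_t=0\}$ and $\tau_r=\inf\{t:R_t=r\}\wedge T$. On $E$ we have $\tau_r\downarrow\sigma$ as $r\downarrow0$, and $R_{\tau_r}=r$ for small $r$. By \eqref{log} and the Dambis--Dubins--Schwarz theorem, there is a Wiener process $\hat B$ on an extension of the space such that
$$
\ln\frac{\rho_t(Y)}{\rho_t(\tilde Y)}=\hat B(R_t^2)+\frac12\int_0^t\big(b_s(Y)^2-b_s(\tilde Y)^2\big)\dd s .
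$$
At $t=\tau_r$ the last integral is bounded by $r\big(\int_\sigma^{\tau_r}(b_s(Y)+b_s(\tilde Y))^2\dd s\big)^{1/2}$. Hence
\begin{equation}\label{lower}
\ln\rho_{\tau_r}(Y)-\ln\rho_{\tau_r}(\tilde Y)=\hat B(r^2)+o(r)\qquad\mbox{a.s. on }E .
\end{equation}

\step{2} We show that almost all the variation lies in finitely many directions. Choose cylindrical $f_k\to\rho$ with $\int|\nabla f_k|\dd\gamma\to V=V(\rho)$. Split $\nabla=(\nabla',\nabla'')$ into the first $n$ coordinates and the others. Let $\rho^{(n)}$ be the conditional expectation of $\rho$ given $\xi_1,\dots,\xi_n$. Taking the same conditional expectation of $f_k$, we get $\liminf_k\int|\nabla'f_k|\dd\gamma\ge V(\rho^{(n)})$. By Minkowski's inequality,
$$
\Big(\int|\nabla'f_k|\dd\gamma\Big)^2+\Big(\int|\nabla''f_k|\dd\gamma\Big)^2\le\Big(\int|\nabla f_k|\dd\gamma\Big)^2 .
$$
Lower semicontinuity gives $\liminf_nV(\rho^{(n)})\ge V$. So, given $\eta\in(0,1)$, we can fix $n$ such that
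\begin{equation}\label{tail}
\limsup_{k\to\infty}\int|\nabla''f_k|\dd\gamma\le\eta .
\end{equation}

\step{3} For $0<r<1$ put $\theta_j=\eta r$ if $j\le n$, and $\theta_j=r$ if $j>n$. For $s\in[0,1]$ let $\Xi_s(u,z)$ be the path with coordinates
$$
\xi_j(u)\cos(s\theta_j)+\xi_j(z)\sin(s\theta_j).
$$
Fix a finite nonnegative Borel version of $\rho$ and define
$$
\omega(u)=\int\big|\rho(u)-\rho(\Xi_1(u,z))\big|\,\gamma({\rm d}z).
$$
We bound its mean by the rotation argument of Maurey and Pisier \cite{Pi}. Under $\gamma\otimes\gamma$ the path $\Xi_s$ has law $\gamma$. The derivatives in $s$ of its coordinates are independent ${\cal N}(0,\theta_j^2)$ variables, independent of $\Xi_s$. Therefore
$$
\Ex\Big|\frac{\rm d}{{\rm d}s}f_k(\Xi_s)\Big|\le\eta r\int|\nabla'f_k|\dd\gamma+r\int|\nabla''f_k|\dd\gamma .
$$
Integrate in $s$, let $k\to\infty$ and use \eqref{tail}. This gives
\begin{equation}\label{mean}
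\int\omega\dd\gamma\le\eta r\,(V+1).
\end{equation}

Suppose now that two paths satisfy
\begin{equation}\label{close}
\sum_{j\ge1}\xi_j(\tilde u-u)^2\le r^2,\qquad \sum_{j\le n}\xi_j(\tilde u-u)^2\le\eta^2r^2 .
\end{equation}
Then $\Xi_1(\tilde u,z)=\Xi_1(u,z+g)$, where $\xi_j(g)=\xi_j(\tilde u-u)\cot\theta_j$ and so $\sum_j\xi_j(g)^2\le2$. By the Cameron--Martin formula, the laws of $\Xi_1(u,\cdot)$ and $\Xi_1(\tilde u,\cdot)$ have a common part of mass at least $\gamma\{|\xi_1|>1/\sqrt2\}>1/3$. Integrating $|\rho(u)-\rho(\tilde u)|\le|\rho(u)-\rho(\cdot)|+|\rho(\tilde u)-\rho(\cdot)|$ against this common part, we obtain
\begin{equation}\label{two}
|\rho(u)-\rho(\tilde u)|\le3\big(\omega(u)+\omega(\tilde u)\big)
\end{equation}
for \emph{all} pairs satisfying \eqref{close}.

\step{4} Let $u\oplus_tz$ be the path which follows $u$ up to time $t$ and has the increments of $z$ afterwards. Put
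$$
\omega_t(u)=\int\omega(u\oplus_tz)\,\gamma({\rm d}z),\qquad \omega^*=\sup_{t\in\mathbb Q\cap[0,T]}\omega_t .
$$
The same formula with $\rho$ in place of $\omega$ gives $\rho_t$ for all rational $t$, $\gamma$-a.s. It thus holds a.s.\ at $Y$ and at $\tilde Y$.

On $E$, for all small $r$, we have $\sum_{j\le n}\int_\sigma^{\tau_r}e_j^2\dd s\le\eta^2$. For $t\le\tau_r$ the derivative of $Y\oplus_tz-\tilde Y\oplus_tz$ is supported in $[\sigma,\tau_r]$ and has $L^2$ norm at most $r$. So this pair satisfies \eqref{close} for every $z$. Integrate \eqref{two} in $z$ and let $t\uparrow\tau_r$ along the rationals:
$$
|\rho_{\tau_r}(Y)-\rho_{\tau_r}(\tilde Y)|\le3\big(\omega^*(Y)+\omega^*(\tilde Y)\big).
$$
Doob's inequality and \eqref{mean} give $\gamma\{\omega^*>r\sqrt\eta\}\le(V+1)\sqrt\eta$. Consequently
\begin{align*}
&\limsup_{r\to0}\Pb\big(E,\ |\rho_{\tau_r}(Y)-\rho_{\tau_r}(\tilde Y)|>6r\sqrt\eta\big)\\
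&\qquad\qquad\le2\sup\big\{\mu(N):\gamma(N)\le(V+1)\sqrt\eta\big\}.
\end{align*}
The right side tends to $0$ with $\eta$, since $\mu\ll\gamma$. Both densities converge to $\rho_\sigma(Y)>0$ as $r\to0$. Hence the left side of \eqref{lower}, divided by $r$, tends to $0$ in probability on $E$. So does $\hat B(r^2)/r$. As this variable is standard normal for each $r$, we conclude that $\Pb(E)=0$.
\end{pf}

We shall verify the hypothesis through a bound on the Fisher information.

\begin{Lem}\label{L2}
Let $\mu$ be any law on the path space. Suppose that there is $I<\infty$ such that, for all $n$ and all $v\in C_c^\infty(\RR^n,\RR^n)$ evaluated at $(\xi_1,\dots,\xi_n)$,
\begin{equation}\label{fisher}
\Big(\int\sum_{j\le n}(\xi_jv_j-\partial_jv_j)\dd\mu\Big)^2\le I\int|v|^2\dd\mu .
\end{equation}
Then $\mu=\rho\gamma$, where $V(\rho)\le\sqrt I$ and $\Ex_\mu\int_0^Tb_t^2\dd t\le I$.
\end{Lem}

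\begin{pf}
Let $\mu_n$ be the law of $(\xi_1,\dots,\xi_n)$. By Riesz's theorem the integral on the left equals $\int g\cdot v\dd\mu_n$, where $\int|g|^2\dd\mu_n\le I$. Divide $\mu_n$ by the standard Gaussian density. The resulting measure $\nu$ satisfies $\nabla\nu=g\nu$ in the sense of distributions. A distribution whose gradient is a measure is a function. So $\mu_n$ has a density $f_n$ with respect to the Gaussian measure, and $\nabla f_n=gf_n$.

It follows that $\int|\nabla f_n|\dd\gamma\le\sqrt I$. Truncation and mollification give $V(f_n)\le\sqrt I$. By the logarithmic Sobolev inequality \cite{Gr},
$$
\int f_n\ln f_n\dd\gamma\le\frac12\int|g|^2f_n\dd\gamma\le\frac I2 .
$$
So the martingale $f_n$ converges in $L^1(\gamma)$ to a density $\rho$ of $\mu$. Lower semicontinuity, Fatou's lemma and F\"ollmer's formula give the two bounds.
\end{pf}

\section{Nonlinear transformation}

We use the notation of \cite{Nu}: $D$ is the Malliavin derivative, $\mathbb D^{k,p}$ are the Sobolev spaces, and $\delta$ is the adjoint of $D$. The operator $\delta$ is bounded from $\mathbb D^{1,2}(L^2[0,1])$ to $L^2$. The smooth nondegenerate limits are described by the following condition.

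\medskip
${\cal R}_0$. {\it The vector $\zeta$ belongs to $\mathbb D^{2,p}$ for all $p$. For each $T<1$ the matrix $\int_T^1D_s\zeta\,(D_s\zeta)^\top{\rm d}s$ has an inverse with finite moments of all orders.}
\medskip

For $\zeta=\int g\dd W$ it only says that $\int_T^1gg^\top{\rm d}s$ is invertible. Our main result is the following.

\begin{theorem}\label{T2}
Let $U$ be given by \eqref{U}. Suppose that either

{\rm(a)} $h\in L^2([0,1],\RR^d)$ is arbitrary and $\zeta$ satisfies ${\cal R}_0$, or

{\rm(b)} $\zeta$ is the limit \eqref{zeta} of the MDE, with $3/2<q<\infty$.

\noindent
Then for each $t<1$ the law of $U$ on $[0,t]$ has a density $\rho_t$ with respect to Wiener measure. Define $b$ by ${\rm d}\rho_t=\rho_tb_t\dd u_t$. Then $\Ex\int_0^tb_s(U)^2\dd s<\infty$ for $t<1$, and
$$
L[U](t)=U_t-\int_0^tb_s(U)\dd s=w_t
$$
is a Wiener process which generates the same filtration as $U$.
\end{theorem}

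\begin{pf}
Fix $T<1$. It suffices to prove \eqref{fisher} for the law of $U$ on $[0,T]$. Indeed, Lemma \ref{L2} and Theorem \ref{T1} then apply on each $[0,T]$. The resulting semimartingale decompositions are consistent by uniqueness, and $w$ extends to $t=1$ by continuity. We extend the functions $e_j$ by zero to $(T,1]$.

\step{1} Suppose that $\zeta\in\mathbb D^{2,p}$ for all $p$. Let $k$ be an $\RR^d$-valued process which vanishes on $[0,T]$ and belongs to $\mathbb D^{1,p}(L^2[0,1])$ for all $p$. Suppose that $\Gamma=\int D_s\zeta\,k(s)^\top{\rm d}s$ has an inverse with all moments. Then $\Gamma^{-1}\in\mathbb D^{1,p}$ for all $p$. For $0\le t\le T$ put
\begin{equation}\label{G}
a(t)=\Gamma^{-1}D_t\zeta,\qquad G(t)=\delta\big(a(t)\cdot k\big)-\zeta\cdot h(t).
\end{equation}
By the boundedness of $\delta$ and H\"older's inequality, $\Ex\int_0^TG^2\dd t<\infty$.

Let $a_j=\int e_ja\dd t$ and $\tilde e_j=e_j-a_j\cdot k$. Then $\langle D\zeta,\tilde e_j\rangle=0$. Since $\xi_l(U)=\xi_l(W)-\zeta\cdot\int e_lh\dd t$, we get $\langle D\xi_l(U),\tilde e_j\rangle=\1_{\{j=l\}}$. So, for $v$ evaluated at the coordinates of $U$, duality gives
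$$
\Ex\,\partial_jv_j=\Ex\,v_j\,\delta(\tilde e_j)=\Ex\,v_j\big(\xi_j(W)-\delta(a_j\cdot k)\big).
$$
Hence
$$
\Ex\sum_{j\le n}\big(\xi_j(U)v_j-\partial_jv_j\big)=\Ex\sum_{j\le n}v_j\int_0^Te_jG\dd t .
$$
This proves \eqref{fisher} with $I=\Ex\int_0^TG^2\dd t$. The choice $k=\1_{(T,1]}D\zeta$ settles case (a).

\step{2} In case (b) we regularize the norm. For $0<\lambda\le1$ define $\psi$ by
$$
\psi(0)=0,\qquad \psi'(y)=(y^2+\lambda^2)^{(q-2)/2},
$$
and put $\Psi(y)=\int_0^y\psi$. Let $Z^c=A[W]-c\cdot\dot x$. Let $\zeta_\lambda$ minimize $\int_0^1\Psi(Z^c_s)\dd s$, and write $Z=Z^{\zeta_\lambda}$. The constants $C$ below do not depend on $\lambda$. We have $C^{-1}|y|^q-C\le\Psi(y)\le C(1+|y|^q)$, and $\Psi(y)\to|y|^q/(q(q-1))$ locally uniformly as $\lambda\to0$. Therefore
\begin{equation}\label{zl}
|\zeta_\lambda|\le C(1+\|W\|),\qquad \zeta_\lambda\to\zeta .
\end{equation}

Put $\chi(s)=(s-T)_+$ and
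$$
J=\int_0^1\psi'(Z_s)\,\dot x_s\dot x_s^\top{\rm d}s,\qquad B=\int_0^1\chi(s)\,\psi'(Z_s)\,\dot x_s\dot x_s^\top{\rm d}s .
$$
By ${\cal R}$, $0<B\le J$. For fixed $\lambda$, the norm of $B^{-1}$ is bounded by a polynomial in $\|W\|$. By the implicit function theorem, $\zeta_\lambda$ is then a smooth function of the path with polynomially bounded derivatives, and
$$
D_t\zeta_\lambda=J^{-1}\Phi_t^{-1}\int_t^1\psi'(Z_s)\,\Phi_s\dot x_s\dd s .
$$
Let $K=A^{-1}[\chi\dot x]$. This function is deterministic, Lipschitz, and zero on $[0,T]$. Step 1 applies to $\zeta_\lambda$, with $k$ the derivative of $K$. We find $\Gamma=J^{-1}B$ and
\begin{align*}
a(t)&=B^{-1}\Phi_t^{-1}\int_t^1\psi'(Z_s)\,\Phi_s\dot x_s\dd s,\\
\delta\big(a(t)\cdot k\big)&=\sum_{i=1}^d\Big(a^{(i)}(t)\int_0^1k^{(i)}\dd W-\partial^{(i)}a^{(i)}(t)\Big).
\end{align*}
Here the superscript $(i)$ marks a component, and $\partial^{(i)}$ is the derivative in the direction $K^{(i)}$. The function $g_i=\partial^{(i)}Z=\chi\dot x^{(i)}-\sum_l\Gamma_{li}\dot x^{(l)}$ vanishes at $0$ and has Lipschitz constant at most $C(1+|B^{-1}||B|)$. Moreover,
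\begin{align*}
\partial^{(i)}a(t)&=B^{-1}\Phi_t^{-1}\int_t^1\psi''(Z_s)\,g_i(s)\,\Phi_s\dot x_s\dd s\\
&\qquad-B^{-1}\Big(\int_0^1\psi''(Z_s)\,g_i(s)\,\chi(s)\,\dot x_s\dot x_s^\top{\rm d}s\Big)a(t).
\end{align*}

Introduce the random fields
\begin{align*}
&\Lambda_1(c)=\int_0^1\psi'(Z^c_s)\dd s,\qquad \Lambda_2(c)=\int_0^1\big((Z^c_s)^2+\lambda^2\big)^{-1/8}\dd s,\\
&\Lambda_3(c)=\sup_{t\le1}\Big|\int_0^t\psi''(Z^c_s)\dd s\Big| .
\end{align*}
The integrals containing $\psi'$ are bounded by $C\Lambda_1(\zeta_\lambda)$. In those containing $\psi''$ the remaining factor is Lipschitz, so they are controlled by $\Lambda_3(\zeta_\lambda)$ after an integration by parts.

To bound $B^{-1}$, note that for a unit vector $e$ the measure $\chi(s)(e\cdot\dot x_s)^2{\rm d}s$ has density at most $C$ and mass at least $C^{-1}$. If $q\le2$, this gives $|B^{-1}|\le C(1+\|Z\|)^{2-q}$. If $q>2$, Jensen's inequality for the function $y^{-4(q-2)}$ gives $|B^{-1}|\le C\Lambda_2(\zeta_\lambda)^{4(q-2)}$.

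Thus $\sup_t|G(t)|$ is bounded by a polynomial, not depending on $\lambda$, in $\|W\|$, $|\int k\dd W|$ and the three variables $\Lambda_i(\zeta_\lambda)$.

\step{3} We show that all moments of $\Lambda_i(\zeta_\lambda)$ are bounded uniformly in $\lambda$. The field $\Lambda_2$ is the field $\Lambda_1$ for the exponent $7/4$, so we consider $i=1,3$.

Since $q>3/2$, there are $\kappa,\beta\in(0,1/2)$ with $q-2-\kappa\ge-\beta$. This is the only place where the restriction on $q$ is used. With $m(y)=C(|y|^{-\beta}+|y|^q)$ we have
\begin{equation}\label{psi}
\psi'(y)\le m(y),\qquad |\psi'(y)-\psi'(\tilde y)|\le|y-\tilde y|^\kappa\big(m(y)+m(\tilde y)\big).
\end{equation}
The second bound follows from the elementary inequality
$$
|z^{q-2}-\tilde z^{q-2}|\le C|z-\tilde z|^\kappa\big(z^{q-2-\kappa}+\tilde z^{q-2-\kappa}\big),\qquad z,\tilde z>0,
$$
applied to $z=(y^2+\lambda^2)^{1/2}$ and the corresponding $\tilde z$. As $m^2$ is locally integrable, we also have $|\psi(y)-\psi(\tilde y)|\le C|y-\tilde y|^{1/2}(1+|y|+|\tilde y|)^{q+1}$.

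For nonrandom $c$ and $s'<s$, the conditional law of $Z^c_s$ given $W|_{[0,s']}$ is Gaussian with variance at least $(s-s')/C$. So the conditional mean of $|Z^c_s|^{-2\beta}$ is at most $C(s-s')^{-\beta}$, whatever the value of $c$. Successive conditioning gives $\Ex(\int_0^1|Z^c_s|^{-2\beta}\dd s)^p\le p!\,C^p$ for integer $p$. Hence each moment of $\int_0^1m(Z^c_s)^2\dd s$ grows at most polynomially in $|c|$.

The singular function $\psi''$ is removed by It\^o's formula:
\begin{align*}
\frac12\int_0^t\psi''(Z^c_s)\dd s&=\psi(Z^c_t)-\int_0^t\psi'(Z^c_s)\dd W_s\\
&\qquad-\int_0^t\psi'(Z^c_s)\big(S'(\vartheta,x_s)Z^c_s-c\cdot h(s)\big)\dd s .
\end{align*}
Now use $\|Z^c-Z^{\tilde c}\|\le C|c-\tilde c|$, the bounds \eqref{psi} and the Burkholder--Davis--Gundy inequality. For every $p\ge2$ and $|c-\tilde c|\le1$ they give
\begin{align*}
\Ex\,\Lambda_i(c)^p&\le C_p(1+|c|)^{C_p},\\
\Ex|\Lambda_i(c)-\Lambda_i(\tilde c)|^p&\le C_p(1+|c|)^{C_p}|c-\tilde c|^{\kappa p}.
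\end{align*}
The fields are continuous in $c$. By Kolmogorov's criterion with $\kappa p>d$, each moment of the supremum of $\Lambda_i$ over the unit cube centred at $c$ grows at most polynomially in $|c|$, uniformly in $\lambda$. By \eqref{zl}, $\zeta_\lambda$ has uniformly Gaussian tails. Summing over the cubes and using the Cauchy--Schwarz inequality, we obtain the claim.

\step{4} By Steps 1--3, the process $W-\zeta_\lambda\cdot H$ satisfies \eqref{fisher} with a constant $I$ not depending on $\lambda$. The integrands in \eqref{fisher} are bounded and continuous. By \eqref{zl} the inequality passes to the limit $\lambda\to0$.
\end{pf}

\textbf{Remark.} For $\zeta=\int g\dd W$ the transformation is explicit. Put
$$
N_t=\int_0^thh^\top{\rm d}s,\qquad Q_t={\rm Id}-\int_0^tgh^\top{\rm d}s,\qquad \Gamma_t=\int_t^1gg^\top{\rm d}s,
$$
and let $\varphi_t$ be the density of ${\cal N}(0,\Gamma_t)$. The Cameron--Martin formula gives
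$$
\rho_t(u)=\int_{\RR^d}\exp\Big(-c\cdot\int_0^th\dd u-\frac12c^\top N_tc\Big)\,\varphi_t\Big(Q_tc-\int_0^tg\dd u\Big)\dd c .
$$
For $d=1$, It\^o's formula then yields
$$
-b_t(U)=\frac{\big(Q_tg(t)-\Gamma_th(t)\big)\int_0^th\dd U+\big(N_tg(t)+Q_th(t)\big)\int_0^tg\dd U}{Q_t^2+N_t\Gamma_t}.
$$
By uniqueness of the semimartingale decomposition, this is the transformation of \cite{BA}. For $g=h$ with $\int_0^1h^2\dd s=1$ it is that of \cite{Kh81}.

\section{Test}

Let $3/2<q<\infty$. The functional $b$ is defined only almost everywhere and depends on $\vartheta$. Before substituting $U_\varepsilon$ and $\vartheta^*_\varepsilon$, we replace it by continuous approximations.

Let $T_k=1-2^{-k}$. For each $k\ge1$, enumerate as $\phi_{k,1},\phi_{k,2},\dots$ the functionals $\1_{(s,s']}(t)F(u)$ of the following kind. The interval $(s,s']\subset(T_{k-1},T_k]$ has dyadic endpoints, and $F$ is the sine or cosine of a rational linear combination of values of $u$ at dyadic times not exceeding $s$. For any law of $u$, their span is dense among the predictable square integrable processes on $(T_{k-1},T_k]$.

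Let $b^{n}=\sum_{k,i\le n}c_{k,i}\phi_{k,i}$, where $c=c(n,\vartheta)$ minimizes
\begin{equation}\label{ridge}
\Ex_\vartheta\Big[\int_0^1b^n_t(U)^2\dd t-2\int_0^1b^n_t(U)\dd U_t\Big]+\frac{|c|^2}n .
\end{equation}
This is a linear least squares problem, and its coefficients are expectations of explicit functionals of $U$. Put
$$
\tilde L_{n,\vartheta}[u](t)=u_t-\int_0^tb^n_s(u)\dd s,\qquad
L_{n,\vartheta}[u](t)=\frac{\tilde L_{n,\vartheta}[u](t)}{\max\big\{1,\Ex_\vartheta\tilde L_{n,\vartheta}[U](t)^2\big\}^{1/2}} .
$$
These maps are nonanticipating. By the continuity of $\zeta$ and dominated convergence, they are continuous in $(\vartheta,u)$.

Let $\mathbb K_n$ be compact sets increasing to $\Theta$. By Lemma \ref{L1} and the tightness of Wiener measure, there are $\varepsilon_n\downarrow0$ such that, for $\varepsilon\le\varepsilon_n$,
\begin{equation}\label{diag}
\sup_{\vartheta\in\mathbb K_n}\Pb_\vartheta\Big(\vartheta^*_\varepsilon\notin\Theta\ \mbox{ or }\ \big\|L_{n,\vartheta^*_\varepsilon}[U_\varepsilon]-L_{n,\vartheta}[U]\big\|>\frac1n\Big)\le\frac1n .
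\end{equation}
The sequence $\varepsilon_n$ does not depend on the true parameter. For $\varepsilon_{n+1}<\varepsilon\le\varepsilon_n$ set $W_\varepsilon=L_{n,\vartheta^*_\varepsilon}[U_\varepsilon]$, with $W_\varepsilon=0$ if $\vartheta^*_\varepsilon\notin\Theta$.

\begin{theorem}\label{T3}
Under ${\cal H}_0$, $\|W_\varepsilon-w\|_2\to0$ in probability. Hence the test
$$
\1_{\{\Delta_\varepsilon>c_\alpha\}},\qquad \Delta_\varepsilon=\int_0^1W_\varepsilon(t)^2\dd t,\qquad \Pb\Big(\int_0^1w_t^2\dd t>c_\alpha\Big)=\alpha,
$$
is ADF with asymptotic size $\alpha$.

Under the trend $S(\vartheta,x)+\varepsilon f(x)$, with $f$ bounded and Lipschitz, $W_\varepsilon$ has a limit law. Its total variation distance from Wiener measure is $\Pb(|\xi|\le d_f/2)$, where $\xi\sim{\cal N}(0,1)$ and $d_f$ is the $L^2$ distance from $t\mapsto f(x_t)$ to the span of the components of $h$.
\end{theorem}

\begin{pf}
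By Theorem \ref{T2}, $\Ex\int\phi_{k,i}\dd U=\Ex\int\phi_{k,i}\,b\dd t$. So \eqref{ridge} splits into the problems of minimizing
$$
\Ex\int_{T_{k-1}}^{T_k}(b^n_t-b_t)^2\dd t+\frac1n\sum_ic_{k,i}^2,\qquad k\le n .
$$
By density, each minimum tends to $0$ as $n\to\infty$. Thus $L_{n,\vartheta}[U](t)\to w_t$ in mean square for each $t<1$. Since $\Ex L_{n,\vartheta}[U](t)^2\le1$, dominated convergence gives $\Ex\|L_{n,\vartheta}[U]-w\|_2^2\to0$. Together with \eqref{diag}, this proves the first assertion. The size follows because $\int w^2\dd t$ has a continuous distribution.

By Girsanov's theorem and Scheff\'e's lemma, the likelihood ratio of the alternative converges in $L^1$ to $\exp(\int f(x_t)\dd W_t-\frac12\int f(x_t)^2\dd t)$. So the limit law of $W_\varepsilon$ is the law of $w$ under this change of measure. By Theorem \ref{T2}, $w$ and $U$ generate the same $\sigma$-field. By the equivariance of $\zeta$, it is generated by the integrals $\int g\dd W=\int g\dd U$ with $g$ orthogonal to $h$. On this $\sigma$-field the change of measure is a Gaussian shift of length $d_f$.
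\end{pf}

\section{The case of the uniform norm}

Now let $q=\infty$. We need a condition of general position.

\medskip
${\cal R}_1$. {\it For each $t<1$ there are $t<s_0<\dots<s_d<1$ such that any $d$ of the vectors $\dot x_{s_0},\dots,\dot x_{s_d}$ are linearly independent.}
\medskip

It follows from ${\cal R}$ if $d=1$, or if $\dot x_t$ is analytic in $t$.

\begin{theorem}\label{T4}
Let $q=\infty$ and let ${\cal R}_1$ hold. Then the filtration $({\cal F}_t)$ of $U$ is not generated by a Wiener process of any dimension. In particular, no transformation of $U$ into a Wiener process is nonanticipating together with its inverse.
\end{theorem}

The reason is that the fitted trajectory deviates maximally at several times. When the deviation comes back to its earlier record, it may cross this level or turn back exactly there. The past does not decide which.

\medskip
\begin{pf}
In the filtration of a Wiener process all martingales are continuous, and so ${\cal F}_\tau={\cal F}_{\tau-}$ for every stopping time. We construct $\tau$ for which this fails.

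The process $Z=A[U]=A[W]-\zeta\cdot\dot x$ generates the same filtration as $U$. The relation ${\cal F}_\tau\ne{\cal F}_{\tau-}$ is unaffected by an equivalent change of probability. By Girsanov's theorem we may therefore assume that $A[W]$ is a Wiener process, and we denote it again by $W$. Thus $Z=W-\zeta\cdot\dot x$.

\step{1} Fix $t<1$ and take points $s_i$ as in ${\cal R}_1$. There are signs $\sigma_i$, with $\sigma_1=1$, such that $0$ is interior to the simplex with vertices $\sigma_i\dot x_{s_i}$. Choose disjoint closed intervals $I_i\subset(t,1)$ around the $s_i$, so short that this remains true when each $s_i$ moves in $I_i$. Put
$$
M_i(u)=\max_{s\in I_i}\sigma_iu_s,\qquad F(u)=\big(M_i(u)-M_0(u)\big)_{1\le i\le d}.
$$
The map $c\mapsto F(u+c\cdot\dot x)$ differs from a fixed invertible linear map by a map whose Lipschitz constant is at most $C\max_i{\rm osc}_{I_i}\dot x$. We shorten the intervals so that it is a bi-Lipschitz bijection of $\RR^d$ for every $u$.

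For $1\le i\le d$ let $K_i$ be a trapezoidal function equal to $\sigma_i$ on $I_i$. We take the supports inside $(t,1)$, disjoint from each other and from $I_0$. Then $F(u+y\cdot K)=F(u)+y$. Let $Z'$ be the unique path of the form $W-c\cdot\dot x$ with $F(Z')=0$, and let
$$
Z''=W-F(W)\cdot K .
$$

The laws of $Z'$ and $Z''$ are equivalent. To see this, note that the components of $\dot x$ and $K$ are $2d$ linearly independent Cameron--Martin functions. Write $W=W^\perp+c\cdot\dot x+y\cdot K$, where $(c,y)$ is a nondegenerate Gaussian vector independent of $W^\perp$. Given $W^\perp$, the set $\{F=0\}$ is the graph $y=-f(c)$ of the bi-Lipschitz bijection $f(c)=F(W^\perp+c\cdot\dot x)$. On this graph, $Z''$ has abscissa $c$ and $Z'$ has abscissa $f^{-1}(-y)$. Both have laws equivalent to Lebesgue measure.

Let $O$ be the open set of paths whose maximal modulus is attained only at interior points of the $I_i$, with the sign $\sigma_i$. If $Z'\in O$, then $M_i(Z')=\|Z'\|$ for all $i$. Adding a nonzero $c\cdot\dot x$ strictly increases one of the $M_i$, so $Z=Z'$. Therefore, for Borel sets $N$,
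\begin{equation}\label{null}
\Pb(Z\in N)=0\quad\Longrightarrow\quad\Pb(Z''\in N\cap O)=0 .
\end{equation}

\step{2} We have $Z''=W$ on $[0,t]$. Every path on $[0,t]$ can be continued to a path in $O\cap\{F=0\}$, and the continuous map $W\mapsto Z''$ fixes this path. Since Wiener measure has full support, the event $\{Z''\in O\}$ has positive conditional probability given $W|_{[0,t]}$. By \eqref{null}, a set of paths on $[0,t]$ which is null for $Z$ is null for $W$. This holds for every $t<1$.

\step{3} Fix one system of intervals from Step 1, and write $I_1=[t_1,t_2]$. Define
$$
\tau(u)=\inf\{s\ge t_1:u_s\ge M_0(u)\}\wedge t_2,
$$
and let $u^\tau$ be the path stopped at $\tau(u)$. We claim that the law of $(Z'')^\tau$ is absolutely continuous with respect to the law of $W^\tau$.

Let $[t_0,t_1]$ be the interval on which $K_1$ rises from $0$ to $1$. The other $K_i$ vanish on $[0,t_2]$. A stopped path with $t_1<\tau<t_2$ is described by four pieces:
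\begin{itemize}
\item its restriction to $[0,t_0]$, which determines $M_0$;
\item its bridge on $[t_0,t_1]$;
\item the gap $y=M_0(u)-u_{t_1}>0$;
\item its increments $\pi$ from $t_1$ to $\tau$.
\end{itemize}
The first two pieces are the same for $Z''$ and $W$. Let $\mathbb Q_y$ be the law of a Wiener process run until it first hits $y$. For $W$, on the event $t_1<\tau<t_2$ and given the first two pieces, the law of $(y,\pi)$ is equivalent to
\begin{equation}\label{ref}
\1_{\{\tau<t_2\}}\,{\rm d}y\;\mathbb Q_y({\rm d}\pi).
\end{equation}
For $Z''$ we have $y=\max_{I_1}W-W_{t_1}$, and $\pi$ consists of the increments of $W$ up to its maximum on $I_1$. This pair is independent of the first two pieces. By the compensation formula for the excursions below the maximum \cite[Chapter XII]{RY}, it has density $\sqrt{2/(\boldsymbol\pi(t_2-\tau))}$ with respect to \eqref{ref}, where $\boldsymbol\pi=3.14\ldots$ This proves the claim.

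\step{4} Let ${\cal B}$ be the set of paths such that $t_1<\tau<t_2$ and $u\le u_\tau$ on a right neighbourhood of $\tau$. Then $\{Z\in{\cal B}\}\in{\cal F}_\tau$, where $\tau=\tau(Z)$. By the strong Markov property, $\Pb(W\in{\cal B})=0$.

Suppose that $\{Z\in{\cal B}\}\in{\cal F}_{\tau-}$. Up to null sets, ${\cal F}_{\tau-}$ is contained in the $\sigma$-field generated by $Z^\tau$. So $\{Z\in{\cal B}\}=\{Z^\tau\in N\}$ a.s.\ for some Borel set $N$. The set $\{u:u^\tau\in N\}\setminus{\cal B}$ is null for $Z$ and depends only on the path on $[0,t_2]$. By Step 2 it is null for $W$. Hence $\Pb(W^\tau\in N)=0$, and by Step 3
$$
\Pb\big((Z'')^\tau\in N\big)=0 .
$$
On the other hand, ${\cal B}\setminus\{u:u^\tau\in N\}$ is also null for $Z$, and $O\cap\{F=0\}\subset{\cal B}$. By \eqref{null} and Step 2,
$$
\Pb\big((Z'')^\tau\in N\big)\ge\Pb(Z''\in O)>0 .
$$
This contradiction shows that ${\cal F}_\tau\ne{\cal F}_{\tau-}$.
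\end{pf}

\begin{thebibliography}{99}

\bibitem{AM} Allinger, D.F. and Mitter, S.K. (1981) New results on the innovations problem for non-linear filtering. {\it Stochastics} 4, 339--348.

\bibitem{Am} Ambrosio, L. (2004) Transport equation and Cauchy problem for $BV$ vector fields. {\it Invent. Math.} 158.

\bibitem{ABT} Ambrosio, L., Bru\`e, E. and Trevisan, D. (2018) Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces. {\it Adv. Math.} 339. arXiv:1712.06315.

\bibitem{BA} Ben Abdeddaiem, M. (2016) On goodness-of-fit tests for parametric hypotheses in perturbed dynamical systems using a minimum distance estimator. arXiv preprint, June 2016.

\bibitem{CKL} Can, S.U., Khmaladze, E.V. and Laeven, R.J.A. (2026) Goodness-of-fit testing for point processes in large populations. arXiv:2605.15814.

\bibitem{Dar} Darling, D.A. (1955) The Cram\'er--Smirnov test in the parametric case. {\it Ann. Math. Statist.} 26.

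\bibitem{FUZ} Feyel, D., \"Ust\"unel, A.S. and Zakai, M. (2006) The realization of positive random variables via absolutely continuous transformations of measure on Wiener space. {\it Probab. Surv.} 3. arXiv:math/0511545.

\bibitem{FH} Fukushima, M. and Hino, M. (2001) On the space of BV functions and a related stochastic calculus in infinite dimensions. {\it J. Funct. Anal.} 183.

\bibitem{Gr} Gross, L. (1975) Logarithmic Sobolev inequalities. {\it Amer. J. Math.} 97.

\bibitem{HL} Heunis, A.J. and Lucic, V.M. (2008) On the innovations conjecture of nonlinear filtering with dependent data. {\it Electron. J. Probab.} 13, 2190--2216.

\bibitem{Hi} Hitsuda, M. (1968) Representation of Gaussian processes equivalent to Wiener process. {\it Osaka J. Math.} 5.

\bibitem{IW} Ikeda, N. and Watanabe, S. (1989) {\it Stochastic Differential Equations and Diffusion Processes}, 2nd ed. North-Holland.

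\bibitem{Kh81} Khmaladze, E.V. (1981) Martingale approach in the theory of goodness-of-fit tests. {\it Theory Probab. Appl.} 26.

\bibitem{Kh16} Khmaladze, E.V. (2016) Unitary transformations, empirical processes and distribution free testing. {\it Bernoulli} 22.

\bibitem{KK} Kleptsyna, M. and Kutoyants, Yu.A. (2014) On asymptotically distribution free tests with parametric hypothesis for ergodic diffusion processes. {\it Stat. Inference Stoch. Process.} 17.

\bibitem{Kr} Krylov, N.V. (1979) On the equivalence of $\sigma$-algebras in the filtering problem of diffusion processes. {\it Theory Probab. Appl.} 24.

\bibitem{Kut94} Kutoyants, Yu.A. (1994) {\it Identification of Dynamical Systems with Small Noise}. Kluwer.

\bibitem{Kut15} Kutoyants, Yu.A. (2015) On ADF goodness-of-fit tests for perturbed dynamical systems. {\it Bernoulli} 21.

\bibitem{Le} Lehec, J. (2013) Representation formula for the entropy and functional inequalities. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 49. arXiv:1006.3028.

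\bibitem{Nu} Nualart, D. (2006) {\it The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

\bibitem{Pi} Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. In {\it Lecture Notes in Math.} 1206. Springer.

\bibitem{Pol} Pollard, D. (1980) The minimum distance method of testing. {\it Metrika} 27.

\bibitem{RY} Revuz, D. and Yor, M. (1999) {\it Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

\bibitem{Ts} Tsirelson, B.S. (1975) An example of a stochastic differential equation having no strong solution. {\it Theory Probab. Appl.} 20.

\bibitem{Us} \"Ust\"unel, A.S. (2009) Entropy, invertibility and variational calculus of adapted shifts on Wiener space. {\it J. Funct. Anal.} 257. arXiv:0903.3891.

\bibitem{UZ} \"Ust\"unel, A.S. and Zakai, M. (2007) Sufficient conditions for the invertibility of adapted perturbations of identity on the Wiener space. {\it Probab. Theory Related Fields} 139. arXiv:math/0605433.

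\end{thebibliography}

\end{document}
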